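\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bbN}{{\mathbb{N}}}
\newcommand{\bbR}{{\mathbb{R}}}
\newcommand{\bbP}{{\mathbb{P}}}
\newcommand{\bbQ}{{\mathbb{Q}}}
\newcommand{\bbE}{{\mathbb{E}}}
\newcommand{\bbJ}{{\mathbb{J}}}
\newcommand{\bsnu}{{\boldsymbol{\nu}}}
\newcommand{\bssigma}{{\boldsymbol{\sigma}}}
\newcommand{\frS}{\mathfrak{S}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

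\title{The number of scenarios needed for risk-averse feedback control of parabolic equations with finitely many actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle

\begin{abstract}
The optimal feedback law for a linear parabolic equation with random coefficients and an entropic tracking cost is approximated by that of $N$ weighted scenarios. Finitely many actuators are considered. The actuators and the bounded data take values in a fixed finite-dimensional space of slightly regular functions. It is shown that accuracy~$\eps$ at risk aversion~$\theta$ is attained with
\[
\log N\lesssim (\log 1/\eps)^{2/3}+(\log\min\{1+\theta,1/\eps\})^3,
\]
for every distribution of the coefficients and without parametric smoothness. For fixed~$\theta$ the convergence is thus faster than any power of~$N$. A lower bound of the same order is proved for $\theta\ge1$ and a diffusion-reaction equation with infinitely many uniform parameters. For this equation and $\eps\le\theta^{-12}$, equal-weight rules need a number of nodes which is exponential in a power of~$\theta$. The results concern the size of the best ensemble, not the number of solves needed to find it.
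\end{abstract}

\section{Introduction}
A control for a partial differential equation (PDE) with random coefficients has to serve infinitely many systems at once, whereas a computation involves only finitely many. For feedback control the size of this finite ensemble is the main obstacle: with~$N$ scenarios and state space~$H$, the Riccati equation is posed on~$H^N$. Risk aversion adds to the difficulty, since it gives large weight to scenarios of small probability, and which scenarios these are depends on the control.

Guth and Kunisch~\cite{GK} developed a feedback synthesis for the minimization of
\begin{align}\label{eq:J}
\frac12\int_0^T\Big(\calR_\theta\big(\|C(y(\cdot;t)-g(t))\|_H^2\big)+|u(t)|^2\Big)\dd t+\frac12\calR_\theta\big(\|P(y(\cdot;T)-g_T)\|_H^2\big)
\end{align}
over deterministic controls~$u$, subject to
\begin{align}\label{eq:sys}
\dot y(\bssigma;t)=A(\bssigma)y(\bssigma;t)+Bu(t)+f(t),\qquad y(\bssigma;0)=y_0,
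\end{align}
for $\bssigma\in\frS:=[-1,1]^{\bbN}$. Their feedback acts on the ensemble state~$y(\cdot;t)$. It is discretized by polynomial chaos and sample averages, and the analysis of the resulting error is left open.

For related problems, algebraic convergence rates are known. They have been obtained for Monte Carlo sampling~\cite{MM}, polynomial chaos~\cite{KS}, and quasi-Monte Carlo (QMC) methods, the latter both for open-loop control with the entropic risk~\cite{GKKSS} and for Riccati feedback laws~\cite{GKK}. Rates beyond the Monte Carlo rate are derived there from the smoothness of $\bssigma\mapsto A(\bssigma)$ and from the decay of the parametric expansion. In this paper we ask how many scenarios the feedback needs if nodes and weights may be adapted to the equation. The answer involves neither of these two properties.

\paragraph{Entropic risk measure}
For a Borel probability measure~$\bbP$ on~$\frS$ and a bounded random variable~$X$ we write
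\[
\calR^\bbP_\theta(X):=\frac1\theta\log\bbE^\bbP\big[\ee^{\theta X}\big]\quad(\theta>0),\qquad \calR_0^\bbP(X):=\bbE^\bbP[X].
\]
This functional is convex, monotone, and $1$-Lipschitz with respect to the supremum norm. An ensemble of~$N$ scenarios is a probability measure $\bbQ=\sum_{i=1}^Np_i\delta_{\bssigma^{(i)}}$.

\paragraph{Main results}
Suppose that there are finitely many actuators, and that these, the initial states, the disturbances and the targets take values in a fixed finite-dimensional subspace of an interpolation space $[H,V]_\alpha$, $\alpha>0$. The data are bounded, and their dependence on time is otherwise arbitrary. Let~$N(\eps,\theta)$ be the least number of scenarios which reproduce the optimal feedback up to an error~$\eps$, for all such data and all times $t\le T-\eps$. The relevant quantity is
\begin{align}\label{eq:E}
E(\eps,\theta):=\Big(\log\frac1\eps\Big)^{2/3}+\Big(\log\min\Big\{1+\theta,\frac1\eps\Big\}\Big)^3 .
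\end{align}
Theorem~\ref{thm:upper} shows that $\log N(\eps,\theta)\lesssim E(\eps,\theta)$ for every law~$\bbP$ and every continuous, uniformly parabolic family~$A(\bssigma)$. For uniformly coercive families one ensemble serves all horizons~$T$. Theorem~\ref{thm:lower} gives the reverse inequality, for $\theta\ge1$ and small~$\eps$, for the diffusion-reaction equation of~\cite[Sect.~7]{GK} with its expansion left untruncated. For this equation there are thus three regimes:
\begin{center}
\begin{tabular}{lll}
$\theta=0$ & $N\lesssim(\log1/\eps)^4$ & at most polylogarithmic in $1/\eps$,\\[2pt]
$\theta\ge1$ fixed & $\log N\asymp(\log1/\eps)^{2/3}$ & smaller than every power of $1/\eps$,\\[2pt]
$\theta\ge1/\eps$ & $\log N\asymp(\log1/\eps)^{3}$ & larger than every power of $1/\eps$.
\end{tabular}
\end{center}
Two further facts are proved for this equation. First, unequal weights are essential: for $\eps=\theta^{-12}$ and large~$\theta$, every equal-weight rule, including every Monte Carlo or QMC rule, needs $\log N\ge\theta^\kappa$ with some $\kappa>0$, while $\log N\lesssim(\log\theta)^3$ is attainable. Second, in the worst case over~$\bbP$, any other representation of the feedback needs $\exp(\kappa E(\eps,\theta))$ bits.

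\paragraph{Related work}
Scenario reduction is an established topic in stochastic programming~\cite{DGR}. Feedback laws based on finite ensembles are studied in~\cite{GKR}, and multilevel sampling for the entropic risk in~\cite{BGSV}. Our upper bound expands the integrand with respect to the \emph{input history} instead of the parameter, and it draws on several known ideas. Positive cubature by moment matching goes back to Tchakaloff~\cite{Tch}. Its connection with widths is due to Novak~\cite{Nov}, and algorithmic versions are found in~\cite{LL,PY}. Widths under holomorphic maps are estimated in~\cite{CD}, and index sets like ours are counted in~\cite{GO}. The root-exponential compressibility of parabolic input-to-state maps is known from $hp$ time stepping~\cite{SS} and from model reduction~\cite{Opm}. One step of the lower bound is a quantitative form of the classical argument that tests a cubature rule with the square of a polynomial vanishing at its nodes~\cite{Str}. To our knowledge, the law~\eqref{eq:E} and the lower bounds are new.

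\subsection{Notation}
We set $\calX:=\mathcal C(\frS;H)$, with the supremum norm. For a finitely supported multi-index~$\bsnu$ and a sequence~$t=(t_n)$ we write $t^\bsnu:=\prod_nt_n^{\nu_n}$. The letters~$K$ and~$\kappa$ denote large and small positive constants which may change from line to line, and $a\lesssim b$ means $a\le Kb$. These constants depend only on the bounds and norms fixed in Section~\ref{sec:form}, on~$q$, $\alpha$, $R$ and~$T$, and in Section~\ref{sec:lower} on the decay exponent~$\vartheta$. They never depend on~$\eps$, on~$\theta$, or on the probability measures.

\section{Problem formulation}\label{sec:form}
Let $V\hookrightarrow H\hookrightarrow V'$ be a Gelfand triple of real separable Hilbert spaces, and let $C,P\in\calL(H)$. As in~\cite{GK}, the map $A:\frS\to\calL(V,V')$ is continuous, and there are $\nu>0$, $\rho\ge0$ and~$C_D$ such that
\begin{align}\label{eq:A}
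-\langle A(\bssigma)v,v\rangle+\rho\|v\|_H^2\ge\nu\|v\|_V^2,\qquad\|A(\bssigma)\|_{\calL(V,V')}\le C_D
\end{align}
for all $v\in V$ and $\bssigma\in\frS$. Solutions then depend continuously on~$\bssigma$, see~\cite[Lem.~2.1]{GK}. No modulus of continuity will be used. We fix $\alpha\in(0,1]$ and vectors
\[
e_1,\dots,e_q\in[H,V]_\alpha,\qquad\text{and assume that}\quad Bu=\sum_{i=1}^mu_ie_i,\quad u\in\bbR^m,\quad m\le q.
\]
Indicator functions of Lipschitz subdomains are admissible for second-order equations, with $\alpha<1/2$.

By~\eqref{eq:A}, the semigroups~$\ee^{zA(\bssigma)}$ are analytic in a common sector $|\arg z|\le\varphi$. There they satisfy $\|\ee^{zA(\bssigma)}\|_{\calL(H)}\le\ee^{\rho|z|}$ and, for $|z|\le2$, $\|\ee^{zA(\bssigma)}\|_{\calL(V',H)}\lesssim|z|^{-1/2}$, see~\cite[Sect.~3.6]{Tan}. The last estimate gives $\|\ee^{zA(\bssigma)}v-v\|_H\lesssim|z|^{1/2}\|v\|_V$. By interpolation we obtain, in the sector and with some $\kappa_0>0$,
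\begin{align}\label{eq:semi}
\|\ee^{zA(\bssigma)}\|_{\calL(H)}\lesssim\ee^{-\kappa_0|z|}\quad(|z|\le T+2),\qquad
\|\ee^{zA(\bssigma)}e_i-e_i\|_H\lesssim|z|^{\alpha/2}\quad(|z|\le2).
\end{align}
If $\rho=0$, then $A(\bssigma)+\kappa$ is still coercive for small~$\kappa$, and~\eqref{eq:semi} holds with constants independent of~$T$. In Sections~\ref{sec:moment} and~\ref{sec:upper} the horizon enters the constants only through~\eqref{eq:semi}.

\paragraph{Admissible data}
A feedback law has to be accurate after disturbances have acted. We therefore allow the optimization to start at any time $t_0\in[0,T)$, after an arbitrary input history. \emph{Data of size~$R$} consist of such a~$t_0$ and of
\[
\mu=\sum_{i=1}^q\mu_ie_i,\qquad g(t)=\sum_{i=1}^qg_i(t)e_i,\qquad g_T=\sum_{i=1}^qg_{T,i}e_i .
\]
Here the~$g_i$ are measurable, $|g_i|,|g_{T,i}|\le R$, and the~$\mu_i$ are signed measures on~$[0,T]$ with $|\mu_i|(I)\le R$ for every interval~$I$ of length at most one. We fix $R\ge1$. The state belonging to $u\in L^2(t_0,T;\bbR^m)$ is
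\[
y(t)=y_\mu(t)+\int_{t_0}^t\ee^{(t-s)A(\cdot)}Bu(s)\dd s\in\calX,\qquad y_\mu(t):=\int_{[0,t]}\ee^{(t-s)A(\cdot)}\mu(\mathrm ds).
\]
System~\eqref{eq:sys} corresponds to $t_0=0$ and $\mu=y_0\delta_0+f\dd t$. Earlier controls, disturbances and jumps of the state are also encoded in~$\mu$.

Let~$\Gamma$ be the Lebesgue measure on~$[t_0,T]$ plus a unit mass at~$T$. For $y\in\calX$ put
\[
F_t^\bbP(y):=\tfrac12\calR_\theta^\bbP\big(\|C(y-g(t))\|_H^2\big)\quad(t<T),\qquad
F_T^\bbP(y):=\tfrac12\calR_\theta^\bbP\big(\|P(y-g_T)\|_H^2\big).
\]
These functions are convex, and
\begin{align}\label{eq:F}
0\le F_t^\bbP(y)\lesssim1+\|y\|_\calX^2,\qquad
|F_t^\bbP(y)-F_t^\bbP(\tilde y)|\lesssim(1+\|y\|_\calX+\|\tilde y\|_\calX)\|y-\tilde y\|_\calX .
\end{align}
The cost~\eqref{eq:J} on~$[t_0,T]$ reads $J^\bbP(u)=\int F_t^\bbP(y(t))\dd\Gamma+\frac12\int_{t_0}^T|u|^2\dd t$.

\paragraph{Optimality condition}
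Since~$J^\bbP$ is continuous and strongly convex, it has a unique minimizer~$u^\bbP$. Differentiating as in~\cite[Sect.~2]{GK} we find
\begin{align}\label{eq:opt}
u^\bbP(t)=-\int_{[t,T]}\bbE^\bbP\big[\omega_s\,B^*\ee^{(s-t)A(\cdot)^*}G_s\big]\,\Gamma(\mathrm ds).
\end{align}
Here $G_s=C^*C(y(s)-g(s))$ for $s<T$ and $G_T=P^*P(y(T)-g_T)$. Of the exponential weights~$\omega_s$ we need only that $\omega_s\ge0$ and $\bbE^\bbP[\omega_s]=1$. In particular, $u^\bbP$ is continuous.

\paragraph{Optimal feedback law}
For given future forcing and targets, $u^\bbP$ depends on the past only through~$y(t_0)$. As the cost is additive in time, the map $\mathcal K^\bbP(t_0,y(t_0)):=u^\bbP(t_0)$ is the exact, in general nonlinear, optimal feedback law. If~$\bbQ$ has~$N$ atoms, then~$\mathcal K^\bbQ$ is a feedback law on~$H^N$.

\begin{definition}\label{def:acc}
A probability measure~$\bbQ$ is \emph{$\eps$-accurate for~$\bbP$} if
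\[
\max_{t\in[t_0,T]}|u^\bbP(t)-u^\bbQ(t)|\le\eps\qquad\text{for all data of size $R$ with }t_0\le T-\eps .
\]
\end{definition}

In this case $|\mathcal K^\bbP-\mathcal K^\bbQ|\le\eps$ at every state which an admissible history can produce up to time $T-\eps$.

\section{Moment matching for the entropic risk measure}\label{sec:moment}
We first describe all admissible ensemble states by one sequence of coordinates.

\begin{lemma}\label{lem:coord}
There exist $\kappa_1>0$, functions $\phi_n\in\calX$, and integers $d_n\ge0$, each value~$d$ being taken at most $3q(d+1)$ times, with the following properties. With $t_n:=\frac12\ee^{-\kappa_1d_n}$ we have $\|\phi_n\|_\calX\lesssim t_n^3$. For all data of size~$R$ and all $t\in[0,T]$, both $y_\mu(t)-g(t)$ and $y_\mu(T)-g_T$ have the form $\sum_nz_n\phi_n$ with $|z_n|\le1$.
\end{lemma}
\begin{proof}
Cover~$(0,T]$ by the intervals $(2^{-j-1},2^{-j}]$, $j\ge0$, and $(j,j+1]$, $1\le j<T$. On an interval~$I$ of the first kind expand $s\mapsto\ee^{sA(\bssigma)}e_i-e_i$ in the Chebyshev polynomials~$T_k^I$ of~$I$. On an interval of the second kind expand $s\mapsto\ee^{sA(\bssigma)}e_i$. This gives
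\[
\ee^{sA(\bssigma)}e_i=\mathbf 1_{[0,1]}(s)e_i+\sum_I\sum_{k\ge0}\mathbf 1_I(s)T_k^I(s)\phi_{i,I,k}(\bssigma),\qquad0\le s\le T.
\]
The Bernstein ellipses of all these intervals, for one parameter $\varrho>1$, lie in the region where~\eqref{eq:semi} applies. Hence $\|\phi_{i,I,k}\|_\calX\lesssim\varrho^{-k}2^{-j\alpha/2}$ for the first kind, and $\|\phi_{i,I,k}\|_\calX\lesssim\varrho^{-k}\ee^{-\kappa_0j}$ for the second.

Insert the expansion into~$y_\mu(t)$ and subtract the target. Since $|T_k^I|\le1$ on~$I$, the coefficient of~$\phi_{i,I,k}$ is bounded by~$R$, and that of~$e_i$ by~$2R$. We take for~$\phi_n$ the functions $2Re_i$, with $d_n=0$, and $R\phi_{i,I,k}$, with $d_n=j+k$, and choose~$\kappa_1$ small.
\end{proof}

The next lemma identifies finitely many integrals which determine the risk. Its two factors~$G$ and~$\Pi$ will produce the two terms in~\eqref{eq:E}.

\begin{lemma}\label{lem:match}
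Let $t_n\in(0,\frac12]$ be summable, and let $\phi_n\in\calX$ satisfy $\sum_n\|\phi_n\|_\calX t_n^{-2}\le M$ with $M\ge1$. Put $X(\bssigma,z):=\|\sum_nz_n\phi_n(\bssigma)\|_H^2$ and
\[
G(\delta):=\prod_{t_n>\delta}\lceil t_n/\delta\rceil,\qquad\Pi(r):=\prod_n(1-t_n^r)^{-1}.
\]
For $\theta\ge0$ and $0<\eta<1$ there is a finite set $\calF\subset\mathcal C(\frS)$ such that any two probability measures $\bbP,\bbQ$ which assign the same integral to each element of~$\calF$ satisfy
\[
\big|\calR_\theta^\bbP(X(\cdot,z))-\calR_\theta^\bbQ(X(\cdot,z))\big|\le\eta\qquad\text{for all }z\in[-1,1]^\bbN .
\]
If $\theta>0$, then $\#\calF\le G(\delta)(4/\eta)^r\,\Pi(r)$ for every $r>0$, where $\delta^{-1}=6M^2\min\{1+\theta,1/\eta\}$. If $\theta=0$, then $\#\calF\le(\#\{n:t_n>\delta\})^2$, where $\delta^{-1}=6M^2/\eta$.
\end{lemma}
\begin{proof}
Put $\varrho_n:=\delta t_n^{-2}$, so that $\sum_n\varrho_n\|\phi_n\|_\calX\le\delta M$. For $z^0\in[-1,1]^\bbN$, the increment
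\[
\Delta(\bssigma,\zeta):=X(\bssigma,z^0+\zeta)-X(\bssigma,z^0)
\]
is a quadratic polynomial in~$\zeta$ without constant term. If its coefficients are replaced by their moduli and~$\zeta_n$ by~$\varrho_n$, the result is at most $2\delta M^2+\delta^2M^2\le3\delta M^2$.

Let $\theta=0$, and let~$\calF$ consist of the products $\langle\phi_n,\phi_{n'}\rangle_H$ with $t_n,t_{n'}>\delta$. Define~$z^0$ by setting the other coordinates of~$z$ to zero. The two means of~$X(\cdot,z^0)$ agree, and $|\Delta(\cdot,z-z^0)|\le\eta/2$. This proves the claim.

Let $\theta>0$. If $t_n>\delta$, divide $[-1,1]$ into $\lceil t_n/\delta\rceil$ equal parts and take their midpoints. Otherwise take the single point~$0$. The product grid has~$G(\delta)$ points, and every~$z$ equals $z^0+\zeta$ with a grid point~$z^0$ and
\begin{align}\label{eq:zeta}
|\zeta_n|\le\delta/t_n=t_n\varrho_n .
\end{align}
Write $W:=\ee^{\theta X(\cdot,z^0)}$. If $1+\theta>1/\eta$, let~$\calF$ consist of these functions~$W$. The two risks agree at~$z^0$, and again $|\Delta|\le\eta/2$.

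It remains to treat $1+\theta\le1/\eta$. Then $3\theta\delta M^2=\theta/(2+2\theta)\le1/2$. By the method of majorants,
\[
\ee^{\theta\Delta(\bssigma,\zeta)}=\sum_\bsnu c_\bsnu(\bssigma)\zeta^\bsnu,\qquad c_{\boldsymbol0}=1,\qquad
\sum_{\bsnu\ne\boldsymbol0}|c_\bsnu(\bssigma)|\varrho^\bsnu\le\ee^{\theta/(2+2\theta)}-1\le\theta,
\]
with continuous~$c_\bsnu$. Let $\Lambda:=\{\bsnu:t^\bsnu\ge\eta/4\}$, so that $\#\Lambda\le(4/\eta)^r\sum_\bsnu(t^\bsnu)^r=(4/\eta)^r\Pi(r)$. Let~$\calF$ consist of the functions~$Wc_\bsnu$ for all $\bsnu\in\Lambda$ and all grid points. By~\eqref{eq:zeta}, the terms with $\bsnu\notin\Lambda$ contribute at most $\theta\eta/4$ to the series. With $\overline W:=\bbE^\bbP[W]=\bbE^\bbQ[W]$, the two integrals of $\ee^{\theta X(\cdot,z)}=W\ee^{\theta\Delta}$ therefore differ by at most $\theta\eta\overline W/2$. Both are at least $\ee^{-1/2}\overline W\ge\overline W/2$. Hence their logarithms differ by at most~$\theta\eta$.
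\end{proof}

\begin{lemma}\label{lem:risk}
Let $\bbP$, $\theta\ge0$ and $0<\eta\le1/3$ be given. There is a probability measure~$\bbQ$ with at most $\exp(KE(\eta,\theta))$ atoms, all in $\operatorname{supp}\bbP$, such that
\[
|F_t^\bbP(y_\mu(t))-F_t^\bbQ(y_\mu(t))|\le\eta
\]
for all data of size~$R$ and all $t\in[0,T]$. For $\theta=0$, at most $K(\log1/\eta)^4$ atoms are needed.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:match} to~$(C\phi_n)$ and to~$(P\phi_n)$, with $\phi_n,t_n$ from Lemma~\ref{lem:coord}, and let~$\calF$ be the union of the two families. The vector $(\bbE^\bbP[\psi])_{\psi\in\calF}$ lies in the convex hull of the compact set $\{(\psi(\bssigma))_{\psi\in\calF}:\bssigma\in\operatorname{supp}\bbP\}$. Carath\'eodory's theorem provides a measure~$\bbQ$ with the same integrals and at most $\#\calF+1$ atoms.

We have $M\lesssim1$ and $\#\{n:t_n>\delta\}\lesssim(\log1/\delta)^2$. This settles the case $\theta=0$ and gives $\log G(\delta)\lesssim(\log1/\delta)^3$. For $0<r\le1$,
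\[
\log\Pi(r)=\sum_{i\ge1}\frac1i\sum_nt_n^{ri}\le3q\sum_{i\ge1}\frac{2^{-ri}}{i\,(1-\ee^{-\kappa_1ri})^2}\lesssim\sum_{i\ge1}\frac{2^{-ri}}i\Big(1+\frac1{r^2i^2}\Big)\lesssim\frac1{r^2}.
\]
The choice $r=(\log1/\eta)^{-1/3}$ yields $\log\#\calF\lesssim E(\eta,\theta)$.
\end{proof}

\section{Convergence of the optimal feedback law}\label{sec:upper}
We now pass from the risk to the feedback. The Hessian of the entropic risk grows with~$\theta$, so we use convexity only. A weight in time makes the estimates independent of the horizon.

\begin{theorem}\label{thm:upper}
Let the assumptions of Section~\ref{sec:form} hold. For every Borel probability measure~$\bbP$ on~$\frS$, every $\theta\ge0$ and every $0<\eps\le1/3$, there is a probability measure~$\bbQ$ which is $\eps$-accurate for~$\bbP$ and has
\[
N\le\exp\big(KE(\eps,\theta)\big)
\]
atoms, all in $\operatorname{supp}\bbP$. For $\theta=0$ one can take $N\le K(\log1/\eps)^4$. If $\rho=0$ in~\eqref{eq:A}, then~$K$ and~$\bbQ$ can be chosen independently of~$T$.
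\end{theorem}
\begin{proof}
\emph{Step 1: a local comparison inequality.} Fix data of size~$R$, a time $t_*\in[t_0,T]$, and $0<\varsigma\le\kappa_0/4$. For a control~$d$ put
\[
\chi(t):=\tfrac12\ee^{-\varsigma|t-t_*|},\qquad d^\sharp(t):=\int_{t_0}^t\ee^{-\kappa_0(t-s)/2}|d(s)|\dd s .
\]
From $\chi(t)\le\ee^{\varsigma|t-s|}\chi(s)$ and the Cauchy--Schwarz inequality we get
\begin{align}\label{eq:sharp}
\int\chi\dd\Gamma\lesssim\frac1\varsigma,\qquad\int\chi\,(d^\sharp)^2\dd\Gamma\lesssim\int\chi|d|^2\dd t .
\end{align}
Let $u=u^\bbP$ and let $\tilde u=u+d$ be any control, with states~$y$ and~$\tilde y$. By~\eqref{eq:semi}, $\|\tilde y-y\|_\calX\lesssim d^\sharp$. Since $|\chi(s)-\chi(t)|\le\varsigma|t-s|\ee^{\varsigma|t-s|}\chi(t)$, the state of the control $u+\chi d$ differs from $(1-\chi)y+\chi\tilde y$ by at most $K\varsigma\chi d^\sharp$. Moreover,
\[
|u+\chi d|^2\le(1-\chi)|u|^2+\chi|\tilde u|^2-\tfrac12\chi|d|^2 .
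\]
Thus $J^\bbP(u)\le J^\bbP(u+\chi d)$, convexity and~\eqref{eq:F} imply
\begin{align}\label{eq:loc}
\begin{split}
\frac14\int\chi|d|^2\dd t&\le\int\chi\big(F_t^\bbP(\tilde y)-F_t^\bbP(y)\big)\dd\Gamma+\frac12\int\chi\big(|\tilde u|^2-|u|^2\big)\dd t\\
&\quad+K\varsigma\int\chi\,(1+\|y\|_\calX+d^\sharp)\,d^\sharp\dd\Gamma .
\end{split}
\end{align}

\emph{Step 2: a priori bounds.} Take $\tilde u=0$. Then $\|\tilde y\|_\calX\lesssim1$ and $\|y\|_\calX\lesssim1+u^\sharp$, and \eqref{eq:sharp}--\eqref{eq:loc} give
\[
\int\chi|u|^2\dd t\le K/\varsigma+K\varsigma\int\chi|u|^2\dd t .
\]
Fixing~$\varsigma$ small and varying~$t_*$, we find $\int_I|u^\bbP|^2\dd t\lesssim1$ on every interval~$I$ of length at most one. Hence the total input $\mu+Bu^\bbP\dd t$ has size at most some constant $R_1\ge R$, and $\|y(t)\|_\calX\lesssim1$. By~\eqref{eq:semi},
\[
\|(\ee^{(s+h)A(\bssigma)}-\ee^{sA(\bssigma)})B\|\lesssim\ee^{-\kappa_0s}h^{\alpha/2}\qquad(0\le s\le T,\ 0\le h\le1),
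\]
so~\eqref{eq:opt} yields
\begin{align}\label{eq:holder}
|u^\bbP(t+h)-u^\bbP(t)|\lesssim h^{\alpha/2}\qquad(0\le h\le1).
\end{align}
These bounds hold for every probability measure.

\emph{Step 3: comparison.} Let~$\bbQ$ be given by Lemma~\ref{lem:risk}, with~$R_1$ in place of~$R$ and with~$\eta$ to be chosen. Put $d=u^\bbQ-u^\bbP$. Add~\eqref{eq:loc}, with $\tilde u=u^\bbQ$, to the same inequality with~$\bbP$ and~$\bbQ$ exchanged. The control terms cancel, and $|F_t^\bbP-F_t^\bbQ|\le\eta$ along both trajectories. The states and~$d^\sharp$ are bounded, so that~\eqref{eq:sharp} gives
\[
\int\chi|d|^2\dd t\lesssim\frac\eta\varsigma+\varsigma\int\chi\,d^\sharp\dd\Gamma\lesssim\frac\eta\varsigma+\varsigma^{1/2}\Big(\int\chi|d|^2\dd t\Big)^{1/2}.
\]
With $\varsigma=\eta^{1/2}$ we obtain $\int\chi|d|^2\dd t\lesssim\eta^{1/2}$.

Suppose that $t_0\le T-\eps$ and $|d(t_*)|>\eps$. By~\eqref{eq:holder}, $|d|\ge\eps/2$ on an interval of length $\kappa\eps^{2/\alpha}$ containing~$t_*$, and hence $\int\chi|d|^2\dd t\gtrsim\eps^{2+2/\alpha}$. This is impossible if $\eta=\kappa\eps^{4+4/\alpha}$ with~$\kappa$ small enough. For this choice $E(\eta,\theta)\lesssim E(\eps,\theta)$.

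If $\rho=0$, we use all intervals $(j,j+1]$, $j\ge1$, in Lemma~\ref{lem:coord}. Then neither~$\calF$ nor any constant depends on~$T$.
\end{proof}

\begin{remark}[Infinitely many data directions]
Replace $e_1,\dots,e_q$ by a sequence of nonzero vectors with $\sum_i\|e_i\|_{[H,V]_\alpha}^r<\infty$ for all $r>0$, keeping~$m$ finite. In Lemma~\ref{lem:coord} the numbers~$t_n$ belonging to~$e_i$ acquire a factor proportional to $\|e_i\|_{[H,V]_\alpha}^{1/3}$. Then~$G(\delta)$ and~$\Pi(r)$ remain finite, and the proof above is unchanged. For fixed~$\theta$ it gives $N\le K_{\theta,r}\,\eps^{-r}$ for every $r>0$.
\end{remark}

\begin{remark}[Construction of the ensemble]
Let~$\bbP$ be a positive cubature rule with~$N_0$ nodes. The functions in~$\calF$ are obtained from the~$q$ uncontrolled trajectories $\ee^{tA(\bssigma)}e_i$ at each node. Carath\'eodory elimination then produces~$\bbQ$ in $O(N_0(\#\calF)^3)$ exact arithmetic operations, which is $N_0\,\eps^{-o(1)}$ for fixed~$\theta$. The Riccati equations of~\cite{GK} for~$\bbQ$ are posed on~$H^N$ instead of~$H^{N_0}$. The error of the initial rule is, of course, not reduced by this step.
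\end{remark}

\section{Lower bounds for a diffusion-reaction equation}\label{sec:lower}
We consider the equation of~\cite[Sect.~7]{GK} with infinitely many parameters. Thus $H=L^2(0,1)$, $V=H^1(0,1)$, and $A(\bssigma)=\frac12\partial_x^2-c(\bssigma;\cdot)$ with Neumann boundary conditions, where
\[
c(\bssigma;x)=0.2+\sum_{j\ge1}\Big(\frac{\sigma_{2j-1}}{(2j-1)^\vartheta}\cos(j\pi x)+\frac{\sigma_{2j}}{(2j)^\vartheta}\sin(j\pi x)\Big),\qquad\vartheta>1 .
\]
The actuators are $e_i=\sqrt{10}\,\mathbf 1_{O_i}$ with $O_1=[0.1,0.3]$, $O_2=[0.4,0.6]$ and $O_3=[0.7,0.9]$. We add the constant function $e_4=\mathbf 1$ and take $\alpha=1/3$. Further, $C$ is the identity, $P=0$, and $T>0$ is fixed. By~$\bbP_0$ we denote the law of independent parameters which are uniform on~$[-1,1]$.

\begin{theorem}\label{thm:lower}
For this problem there are $\kappa,\eps_0,\theta_0>0$ such that the following holds for all $\theta\ge1$ and $0<\eps\le\eps_0$.
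\begin{enumerate}
\item[(i)] Every finitely supported~$\bbQ$ which is $\eps$-accurate for~$\bbP_0$ has at least $\exp(\kappa E(\eps,\theta))$ atoms.
\item[(ii)] If $\theta\ge\theta_0$ and $\eps\le\theta^{-12}$, then every such~$\bbQ$ has an atom of weight at most $\exp(-\theta^\kappa)$. In particular, an equal-weight rule needs at least $\exp(\theta^\kappa)$ nodes.
\item[(iii)] For some integer $\mathcal N\ge\exp(\kappa E(\eps,\theta))$ there are $2^{\mathcal N}-1$ probability measures on~$\frS$, none of which is $\eps$-accurate for another. Hence any encoding which determines the controls of Definition~\ref{def:acc} up to~$\eps/2$ for every law needs at least $\mathcal N-1$ bits for some law.
\end{enumerate}
\end{theorem}

For a scalar input $v\in L^2(0,T)$, with norm~$\|v\|$, we introduce the final state and its mean,
\[
Y_v(\bssigma):=\int_0^T\ee^{(T-t)A(\bssigma)}e_1\,v(t)\dd t,\qquad\xi_v(\bssigma):=\langle Y_v(\bssigma),\mathbf 1\rangle_H .
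\]
We first show that the optimal controls determine the distribution of these means to high accuracy. Then we construct many inputs whose means depend on the parameters in different ways.

\subsection{From optimal controls to moments}

\begin{lemma}\label{lem:recover}
There are $r_0,\kappa_2\in(0,1)$ with the following property. Let $\theta\ge1$, let~$\eps$ be small, and let $\bbP,\bbQ$ be any probability measures such that~$\bbQ$ is $\eps$-accurate for~$\bbP$. Then
\begin{align}\label{eq:lin}
\big|\calR^\bbP_{\theta\tau}(\xi_v)-\calR^\bbQ_{\theta\tau}(\xi_v)\big|\lesssim\tau+\eps^{1/12}/\tau\qquad(\|v\|\le1,\ 0<\tau\le r_0^2).
\end{align}
If in addition $\theta\le\eps^{-1/24}$, then
\begin{align}\label{eq:mom}
\big|(\bbE^\bbP-\bbE^\bbQ)[\xi_{v_1}\cdots\xi_{v_k}]\big|\le(Kk)^k\eps^{\kappa_2}\qquad(k\ge1,\ \|v_1\|,\dots,\|v_k\|\le1).
\end{align}
\end{lemma}
\begin{proof}
We use the data $t_0=0$, $g\equiv\gamma\mathbf 1$ and $\mu=Bf\dd t$, where $|\gamma|\le1$ and $\|f\|_{L^2(0,T;\bbR^3)}\le1$. For $v\in L^2(0,T;\bbR^3)$ let $\Phi^\bbP(v)=\int_0^TF^\bbP_t(y(t))\dd t$, where~$y$ is the response to~$Bv$ from the initial state zero. The optimal value is the Moreau envelope
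\[
\mathcal V^\bbP(f)=\min_v\big(\tfrac12\|v-f\|^2+\Phi^\bbP(v)\big),
\]
whose gradient is~$-u^\bbP$. Hence $|\mathcal V^\bbP-\mathcal V^\bbQ-d_0|\le\eps$ on the unit ball, with a constant~$d_0$.

We have $\Phi^\bbP(v)\ge\mathcal V^\bbP(f)-\frac12\|v-f\|^2$ for all~$f$, with equality for $f=v+\nabla\Phi^\bbP(v)$, and likewise for~$\bbQ$. The gradient is given by the integral in~\eqref{eq:opt}, so its norm is at most $K(\|v\|+|\gamma|)$. For $\|v\|,|\gamma|\le r_0$ with~$r_0$ small, both points of equality thus lie in the unit ball, and $|\Phi^\bbP(v)-\Phi^\bbQ(v)-d_0|\le\eps$. Since $\Phi^\bbP(0)=\Phi^\bbQ(0)$, we conclude that $|\Phi^\bbP(v)-\Phi^\bbQ(v)|\le2\eps$.

Apply this to~$v$ and to~$v$ delayed by $h=\eps^{1/2}$, and subtract. As the equation is autonomous, we get
\[
\Big|\int_{T-h}^T\big(F_t^\bbP(y(t))-F_t^\bbQ(y(t))\big)\dd t\Big|\le4\eps .
\]
By~\eqref{eq:semi}, $\|y(t)-y(T)\|_\calX\lesssim h^{1/6}$ on this interval. For scalar inputs acting through~$e_1$ it follows that
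\begin{align}\label{eq:point}
\big|\calR_\theta^\bbP(\|Y_v-\gamma\mathbf 1\|_H^2)-\calR_\theta^\bbQ(\|Y_v-\gamma\mathbf 1\|_H^2)\big|\lesssim\eps^{1/12}\qquad(\|v\|,|\gamma|\le r_0).
\end{align}

Now let $\|v\|\le1$. For the input $-\tau v/(2r_0)$ and $\gamma=r_0$, the squared norm in~\eqref{eq:point} equals $r_0^2+\tau\xi_v+O(\tau^2)$. Since $\calR_\theta(\tau\xi_v)=\tau\calR_{\theta\tau}(\xi_v)$, this proves~\eqref{eq:lin}.

For~\eqref{eq:mom} consider the entire function
\[
D(a,\gamma):=(\bbE^\bbP-\bbE^\bbQ)\big[\exp\big(a^2\|Y_v\|_H^2-2a\gamma\xi_v\big)\big].
\]
Applying~\eqref{eq:point} to $av/\sqrt\theta$ and $\gamma/\sqrt\theta$ gives $|D|\lesssim\theta\eps^{1/12}\le\eps^{1/24}$ on $[-r_0,r_0]^2$. Also, $|D|\lesssim1$ for complex $|a|,|\gamma|\le2r_0$. We use the two-constants theorem~\cite[Sect.~4.3]{Ran} in each variable, on the disc of radius~$2r_0$ slit along $[-r_0,r_0]$. It yields $|D|\lesssim\eps^{\kappa_2}$ for complex $|a|,|\gamma|\le r_0$. The Taylor coefficient of $a^k\gamma^k$ is $(-2)^k(\bbE^\bbP-\bbE^\bbQ)[\xi_v^k]/k!$, so Cauchy's estimate gives $|(\bbE^\bbP-\bbE^\bbQ)[\xi_v^k]|\le K^kk!\,\eps^{\kappa_2}$. Polarization costs a factor $k^k/k!$ and proves~\eqref{eq:mom}.
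\end{proof}

\subsection{Inputs with prescribed sensitivities}
Let $\bbJ:=\{j\in\bbN:j\equiv15\bmod20\}$, $\lambda_j:=\pi^2j^2/2$, and $\partial_j:=\partial/\partial\sigma_{2j-1}$. For $j\in\bbJ$ we have
\[
a_j:=(2j-1)^{-\vartheta}\langle e_1,\cos(j\pi\cdot)\rangle_H=(2j-1)^{-\vartheta}\,\frac{2\sqrt{10}}{j\pi}\asymp j^{-\vartheta-1}.
\]
Consider the inputs $v^s(t):=-s^2\ee^{-s(T-t)}$ for large~$s$. They satisfy $\|v^s\|\le s^2$ and, uniformly in $\bssigma\in\frS$ and $j\in\bbJ$,
\begin{align}\label{eq:sens}
\partial_j\xi_{v^s}(\bssigma)=a_j\Big(\frac s{s+\lambda_j}+O\Big(\frac js\Big)\Big).
\end{align}
Indeed, $\xi_{v^s}=-s^2\int_0^T\ee^{-st}\langle\ee^{tA}e_1,\mathbf 1\rangle_H\dd t$, and $\|\partial_j\ee^{tA}\|_{\calL(H)}\le(2j-1)^{-\vartheta}t\ee^{Kt}$. Extending the integral to infinity we obtain
\[
(2j-1)^{\vartheta}\,\partial_j\xi_{v^s}=s^2\big\langle\cos(j\pi\cdot)(s-A)^{-1}e_1,(s-A)^{-1}\mathbf 1\big\rangle_H+O(1/s).
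\]
The resolvents of~$A$ and of~$\frac12\partial_x^2$ are $O(1/s)$ and differ by $O(1/s^2)$. So~$A$ may be replaced by~$\frac12\partial_x^2$, for which~$\mathbf 1$ and $\cos(j\pi\cdot)$ are eigenfunctions. This proves~\eqref{eq:sens}.

\begin{lemma}\label{lem:inputs}
There is~$K_*$ such that the following holds for all large integers~$w$, with $n:=w^2$ and $\delta:=\ee^{-K_*w}$.
\begin{enumerate}
\item[(a)] There are inputs $v_1,\dots,v_n$ of norm at most one and distinct $j_1,\dots,j_n\in\bbJ$ such that $|\partial_{j_l}\xi_{v_k}-\delta\,\mathbf 1_{k=l}|\le\delta/(4n)$ on~$\frS$ for all $k,l$.
\item[(b)] There is a set~$\mathcal I$ of $2^{w^3}$ inputs of norm at most one such that any two of them can be labelled $v,v'$ so that $\partial_j\xi_v\ge\delta$ and $\partial_j\xi_{v'}\le-\delta$ on~$\frS$ for some~$j$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the identity $\frac{s+s'}{|s-s'|}=\coth(\frac12|\log(s/s')|)$ and the bound
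\begin{align}\label{eq:coth}
\prod_{l\ge1}\coth^2\frac l{2w}\le\exp\Big(4w\int_0^\infty\log\coth x\dd x\Big)=\ee^{\pi^2w/2}\le\ee^{5w}.
\end{align}
Put $s_0:=\ee^{(4\vartheta+50)w}$ and $S:=[s_0,s_0\ee^{4w}]$. Let $Z\subset S$ consist of at most $n+1$ points whose logarithms are at least~$1/w$ apart, and let $s_*\in Z$. Define
\[
\mathsf r(\lambda):=\frac{2s_*}{\lambda+s_*}\prod_{s\in Z\setminus\{s_*\}}\frac{\lambda-s}{\lambda+s}=\sum_{s\in Z}b_s\,\frac s{s+\lambda}.
\]
Computing residues and using~\eqref{eq:coth}, we find $|b_s|\le4\prod_{s'\ne s}\frac{s+s'}{|s-s'|}\le4\ee^{5w}$, so that $\sum_s|b_s|\le\ee^{6w}$. For $\lambda_j,s\in S$ we have $j/s\le\ee^{2w}s_0^{-1/2}$. By~\eqref{eq:sens}, the input $v=\sum_sb_sv^s$ thus satisfies
\begin{align}\label{eq:rat}
\|v\|\le\ee^{14w}s_0^2,\qquad\big|a_j^{-1}\partial_j\xi_v-\mathsf r(\lambda_j)\big|\lesssim\ee^{-(2\vartheta+17)w}\qquad(j\in\bbJ,\ \lambda_j\in S).
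\end{align}
For indices $j,j'$ in this range, $a_j\ge\ee^{-Kw}$ and $a_j/a_{j'}\lesssim\ee^{(2\vartheta+2)w}$.

For $1\le k\le n$ and $0\le i\le2^w$ put $x(k,i):=\log s_0+(3k+i2^{-w})/w$. In~$S$, consecutive values of~$\log\lambda_j$, $j\in\bbJ$, are $O(s_0^{-1/2})$ apart. For integer~$i$ we can therefore choose $j(k,i)\in\bbJ$ with
\[
|\log\lambda_{j(k,i)}-x(k,i)|\le2^{-w}/(4w).
\]

(a) Let $j_k:=j(k,0)$, $Z=\{\lambda_{j_1},\dots,\lambda_{j_n}\}$ and $s_*=\lambda_{j_k}$. Then $\mathsf r(\lambda_{j_l})=0$ for $l\ne k$, and $|\mathsf r(\lambda_{j_k})|\ge\ee^{-5w}$ by~\eqref{eq:coth}. Set $v_k:=\delta v/(a_{j_k}\mathsf r(\lambda_{j_k}))$. By~\eqref{eq:rat} the error in the derivatives is at most $K\delta\ee^{-10w}\le\delta/(4n)$, and $\|v_k\|\le1$ if~$K_*$ is large.

(b) For $(i_1,\dots,i_n)\in\{1,\dots,2^w\}^n$ let $s_*=s_0$, and let~$Z$ consist of~$s_0$ and the points $\exp x(k,i_k-\frac12)$, $1\le k\le n$. Evaluate~$\mathsf r$ at~$\lambda_{j(k,i)}$. The first factor is at least~$\ee^{-4w}$. The factor with index~$k$ has modulus at least $\tanh(2^{-w}/(8w))\ge\ee^{-w}$. By~\eqref{eq:coth}, the product of the others has modulus at least~$\ee^{-5w}$. Hence $|\mathsf r(\lambda_{j(k,i)})|\ge\ee^{-10w}$. The sign is $(-1)^{n-k}$ if $i\ge i_k$, and the opposite if $i<i_k$.

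By~\eqref{eq:rat}, $\partial_{j(k,i)}\xi_v$ has this sign on all of~$\frS$. After dividing~$v$ by $\ee^{14w}s_0^2$, the modulus of the derivative is at least~$\delta$ if~$K_*$ is large. If two index vectors satisfy $i_k<i_k'$, then the signs at $j(k,i_k)$ are opposite. There are $2^{wn}=2^{w^3}$ index vectors.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
Write $\overline\xi_v:=\max_\frS\xi_v$. With $\kappa_3:=\min\{\frac14,\frac{\vartheta-1}2\}$ we have
\begin{align}\label{eq:max}
0\le\overline\xi_v-\calR_\beta^{\bbP_0}(\xi_v)\lesssim\beta^{-\kappa_3}\qquad(\|v\|\le1,\ \beta\ge1).
\end{align}
To see this, note that $|\partial\xi_v/\partial\sigma_i|\lesssim i^{-\vartheta}$. With probability at least~$(2k)^{-k}$, the first~$k$ parameters lie within~$1/k$ of those of a maximizer, and then $\overline\xi_v-\xi_v\lesssim k^{-1}+k^{1-\vartheta}$. The choice $k=\lceil\beta^{1/2}\rceil$ gives~\eqref{eq:max}.

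In what follows $\bbQ=\sum_{i=1}^Np_i\delta_{\bssigma^{(i)}}$ is $\eps$-accurate for~$\bbP_0$.

\paragraph{The cubic term}
Suppose that $\Theta:=\min\{\theta,1/\eps\}$ exceeds a large constant~$\Theta_0$. Put $\tau:=\Theta^{-1/24}$ and $\beta:=\theta\tau\ge\Theta^{1/2}$. By~\eqref{eq:lin} and~\eqref{eq:max} there is $\kappa_4\in(0,\frac1{24}]$ with
\begin{align}\label{eq:Qmax}
|\calR_\beta^\bbQ(\xi_v)-\overline\xi_v|\lesssim\Theta^{-\kappa_4}\qquad(\|v\|\le1).
\end{align}
We apply Lemma~\ref{lem:inputs}(b) with $w=\lfloor\kappa_4\log\Theta/(2K_*)\rfloor$, so that $\delta\ge\Theta^{-\kappa_4/2}$. For $v,v'$ and~$j$ as there, and for all~$\bssigma$,
\begin{align}\label{eq:gap}
\xi_v(\bssigma)\le\overline\xi_v-\delta(1-\sigma_{2j-1}),\qquad\xi_{v'}(\bssigma)\le\overline\xi_{v'}-\delta(1+\sigma_{2j-1}).
\end{align}
Hence $\overline\xi_v+\overline\xi_{v'}-2\overline\xi_{(v+v')/2}\ge2\delta$.

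Assign to each $v\in\mathcal I$ an index~$i$ which maximizes $p_i\exp(\beta\xi_v(\bssigma^{(i)}))$. If $N<2^{w^3}$, then two inputs $v,v'$ receive the same index. We bound the sums defining their risks by~$N$ times the $i$th term, and the sum for $(v+v')/2$ from below by its $i$th term. This gives
\[
\calR_\beta^\bbQ(\xi_v)+\calR_\beta^\bbQ(\xi_{v'})-2\calR_\beta^\bbQ(\xi_{(v+v')/2})\le\frac{2\log N}\beta\le2w^3\Theta^{-1/2},
\]
which contradicts~\eqref{eq:Qmax} for large~$\Theta_0$. Thus $N\ge2^{w^3}$, with $w\gtrsim\log\Theta$.

For~(iii), let~$\bssigma_v$ be a maximizer of~$\xi_v$, $v\in\mathcal I$. By~\eqref{eq:gap}, $\xi_v(\bssigma_{v'})\le\overline\xi_v-2\delta$ whenever $v'\ne v$. Consider the uniform distributions on the nonempty subsets of these~$2^{w^3}$ points. If one of them charges~$\bssigma_v$ and another does not, their values of~$\calR_\beta(\xi_v)$ differ by at least $2\delta-w^3/\beta$. By~\eqref{eq:lin}, neither is $\eps$-accurate for the other.

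\paragraph{The term with exponent $2/3$}
Suppose that $\theta\le\eps^{-1/24}$. Now let~$w$ be the largest integer with
\begin{align}\label{eq:w}
(2K_*+1)w^3<\kappa_2\log(1/\eps),
\end{align}
and put $\Xi:=(\xi_{v_1},\dots,\xi_{v_n})$ with the inputs from Lemma~\ref{lem:inputs}(a). Freeze all parameters except $x=(\sigma_{2j_l-1})_{l=1}^n\in[-1,1]^n$. Then $\Xi(x)=\Xi(0)+\delta(x+h(x))$, where $h(0)=0$ and~$h$ is $\frac14$-Lipschitz in the maximum norm. By the contraction principle, the range of~$\Xi$ contains the cube $\mathcal B:=\Xi(0)+[-\delta/2,\delta/2]^n$. Moreover, $|\det D\Xi|\le(5\delta/4)^n$ and $|\Xi(0)|_\infty\lesssim1$.

The polynomials in~$n$ variables of degree at most one in each variable form a space of dimension~$2^n$. If $N<2^n$, one of them, say~$\Psi$, vanishes at all points~$\Xi(\bssigma^{(i)})$ and has largest coefficient of modulus one. When~$\Psi$ is expanded about~$\Xi(0)$, some coefficient has modulus at least~$K^{-n}$. The monomials of this expansion are orthogonal on~$\mathcal B$, with mean squares at least $(\delta^2/12)^n$. Changing variables and then integrating over the frozen parameters, we obtain
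\[
\bbE^{\bbP_0}[\Psi(\Xi)^2]\ge(2/5)^nK^{-2n}(\delta^2/12)^n .
\]
On the other hand $\bbE^\bbQ[\Psi(\Xi)^2]=0$, and~\eqref{eq:mom} gives $\bbE^{\bbP_0}[\Psi(\Xi)^2]\le4^n(2Kn)^{2n}\eps^{\kappa_2}$. Together these inequalities yield
\[
\kappa_2\log(1/\eps)\le2K_*w^3+O(w^2\log w),
\]
which contradicts~\eqref{eq:w} for small~$\eps$. Thus $N\ge2^{w^2}$, with $w\gtrsim(\log1/\eps)^{1/3}$.

For~(iii), fix the frozen parameters and choose~$2^n$ points which~$\Xi$ maps to the vertices of~$\mathcal B$. For each vertex there is a polynomial of the above type which equals one there and zero at the other vertices. The moduli of its coefficients sum to at most~$(K/\delta)^n$. The uniform distributions on two different nonempty subsets of the chosen points give one of these polynomials means which differ by at least~$2^{-n}$. If one were $\eps$-accurate for the other, \eqref{eq:mom} would imply $2^{-n}\le(Kn/\delta)^n\eps^{\kappa_2}$, again contradicting~\eqref{eq:w}.

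We now combine the two cases. If $\theta>\eps^{-1/24}$, the first applies and $E(\eps,\theta)\lesssim(\log\Theta)^3$. If $\Theta\le\Theta_0$, the second applies and $E(\eps,\theta)\lesssim(\log1/\eps)^{2/3}$. Otherwise both apply. This proves~(i) and the first assertion of~(iii). The measures in~(iii) must receive different code words, which gives the second assertion.

\paragraph{Small weights}
Let $\eps\le\theta^{-12}$ with~$\theta$ large. For $1\le\beta\le\theta^{1/2}$, estimate~\eqref{eq:lin} with $\tau=\beta/\theta$ reads
\begin{align}\label{eq:rel}
|\calR_\beta^{\bbP_0}(\xi_v)-\calR_\beta^\bbQ(\xi_v)|\lesssim1/\beta\qquad(\|v\|\le1).
\end{align}
Taking $\beta=\theta^{1/2}$ and using~\eqref{eq:max}, we find for each such~$v$ an atom with $\overline\xi_v-\xi_v(\bssigma^{(i)})\lesssim\theta^{-\kappa_3/2}$. Next we take $\beta=\theta^{\kappa_3/2}$ in~\eqref{eq:rel} and obtain
\[
p_i\lesssim\bbE^\bbQ\big[\ee^{\beta(\xi_v-\overline\xi_v)}\big]\lesssim\bbE^{\bbP_0}\big[\ee^{\beta(\xi_v-\overline\xi_v)}\big].
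\]
Choose $j_0=\beta^{1/(\vartheta+6)}$, $s=j_0^2$ and $v=v^s/s^2$. By~\eqref{eq:sens}, $\partial_j\xi_v\gtrsim j_0^{-\vartheta-5}$, and hence $\beta\partial_j\xi_v\ge1$, for all $j\in\bbJ\cap[j_0,2j_0]$. Therefore $\beta(\xi_v-\overline\xi_v)\le-\sum_j(1-\sigma_{2j-1})$, where the sum runs over at least $j_0/20-1$ indices. Since $\bbE^{\bbP_0}[\ee^{\sigma_1-1}]<1/2$, independence gives $p_i\lesssim2^{-j_0/20}$. As~$j_0$ is a positive power of~$\theta$, assertion~(ii) follows.\qed

\section{Conclusions and outlook}
For finitely many actuators and data directions, the order of the logarithm of the number of scenarios needed for entropic risk-averse feedback is bounded by~\eqref{eq:E}. For $\theta\ge1$ this order is attained by a standard diffusion-reaction model. Both exponents have the same origin: at resolution~$\ee^{-w}$ a parabolic equation retains about~$w^2$ coordinates of its input history, however many random parameters it has.

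The constants in the upper and lower bounds do not match, and no numerical experiments have been carried out. It remains open whether nearly optimal ensembles can be found stably without first evaluating a large cubature rule. The corresponding law for nonsmooth risk measures, such as the conditional value-at-risk, and for initial states ranging over a ball of~$H$ is also not determined here.

\end{document}
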